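# Estimating Equilibrium Interactions Without Observing the Actions of Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canen, Schwartz and Song replace equilibrium in a linear network game by belief projection. One reason is that equilibrium actions depend on the whole network, whereas the data may contain only each sampled agent's action and her neighbors' covariates and degrees. This paper shows that such data can also estimate the equilibrium model, provided that one covariate is randomly assigned and does not influence the sampling. When the players observe this covariate and the payoff graph, each agent's equilibrium weights satisfy an identity that involves the graph only through her neighbors' degrees. Under a rank condition, moment conditions, and bounded degrees for the observed agents, the identity yields a root-$n$ asymptotically normal estimator of the interaction parameter $\beta_0$. The unobserved part of the network is unrestricted. If the players see the graph and the covariate only out to distance $r$, the identity holds up to an error of order $|\beta_0|^{2r+1}$ under any common prior. Finally, we consider unknown nonlinear best responses, assuming complete information, moderate interactions, no contextual effect and a covariate with full support. We give a necessary and sufficient condition for identification from the distribution of one agent's record. When the true game is quadratic, the condition is that the reflection effect varies across sampled agents.

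**Key words.** Games on Networks; Reflection Effect; Partial Observation; Peer Effects; Nonparametric Identification

**JEL Classification:** C14, C21, C31

## 1. Introduction

When people respond to their neighbors, a change in one person's circumstances travels through the network and comes back to her. Empirical work on social interactions usually measures the strength of these responses by relating a person's action to the actions of her neighbors (Manski (1993), Bramoullé, Djebbari and Fortin (2009)). This requires data on the neighbors' actions, or enough of the network to predict them.

Canen, Schwartz and Song (2020), henceforth CSS, study a setting in which neither is available. For each sampled agent, the econometrician sees her action, her covariates, and the covariates, degrees and mutual-friend counts of her neighbors. The sampling rule is unknown. CSS obtain predictions for such data from a behavioral assumption, *belief projection*. Under it, a player supposes that each neighbor gives her the weight that she gives that neighbor. The feedback of her type onto her own action, which CSS call the *reflection effect*, can then be written in terms of her own weights.

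This paper asks whether equilibrium permits a substitution of the same kind, and hence whether the same data can estimate the equilibrium model. The answer is yes, if one covariate, the *shifter*, is randomly assigned and the sampling does not depend on it. There are three main results.

First, we derive the equilibrium counterpart of belief projection. Suppose that the shifter and the payoff graph are public. Let $w_{ij}$ be the response of agent $i$'s action to agent $j$'s shifter, $d_j$ the degree of $j$, $\rho_0$ the direct effect, and $\beta_0$ the interaction parameter. Then
$$
w_{ii}=\rho_0+\beta_0\sum_{j\text{ neighbor of }i}\frac{w_{ij}}{d_j}. \tag{1.1}
$$
Belief projection gives the same equation with $d_i$ in place of $d_j$. The equilibrium identity holds agent by agent, on every graph, with contextual effects, and with any sharing of information on unobservables. If the players see the graph and the shifters only out to distance $r$, it holds up to an explicit error of order $|\beta_0|^{2r+1}$.

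Second, we turn (1.1) into an estimator that uses no neighbor's action and no model of network formation. With a public shifter and graph, the moment functions of two agents are exactly uncorrelated unless their neighborhoods overlap, even though their actions are dependent at every distance. Under moment conditions and bounded degrees for the observed agents, this gives confidence sets that are asymptotically valid whatever the rest of the network looks like. Under a rank condition, the estimator converges at rate $\sqrt n$.

Third, we show that the argument does not rest on linearity. Consider a complete information game with moderate interactions, no contextual effect and a shifter of full support, in which every unsampled player has her own unknown monotone best response. We characterize exactly when the distribution of one agent's record identifies $\beta_0$ and her marginal cost function. If the true game is quadratic, identification fails only when all sampled agents have the same reflection effect.

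All three results come from one observation. Without contextual effects, raise agent $i$'s shifter by one and lower each neighbor $j$'s shifter by $\beta_0/d_j$. The second change offsets the rise in $i$'s action in each neighbor's best response, so nobody else moves. The effect of this *compensated shift* cannot depend on the unobserved network.

The approach has costs. CSS do not need a randomly assigned covariate, and they allow sampling on all covariates. The variation that we use is also of the order of an inverse degree, so it is most informative in sparse networks.

Earlier work on incomplete network data uses information that is absent here. Wang and Lee (2013) and Liu, Patacchini and Rainone (2017) allow missing outcomes, but use the whole network and all covariates. Chandrasekhar and Lewis (2016), Boucher and Houndetoungan (2025) and Qi (2026) allow missing links, but observe peers' outcomes. Lewbel, Qu and Tang (2023) dispense with links by observing many small networks. The closest data structure is that of Sewell (2017). He proposes a Bayesian procedure with a nuisance parameter for each unsampled neighbor, and does not establish identification or consistency. We know of no earlier consistent estimator of the equilibrium model from these data on a general network.

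Several ingredients are borrowed. The variation behind our estimator extends the group-size variation of Lee (2007) and Davezies, D'Haultfœuille and Fougère (2009). The linear reduced form and its expansion in powers of the adjacency matrix are standard. The expansion under incomplete information follows Golub and Morris (2017), and treating the shifter as the source of randomness follows design-based work such as Borusyak and Hull (2023). Matzkin (2008) and Berry and Haile (2018) use additive shifters to identify simultaneous equations from the joint distribution of all endogenous variables. Our nonlinear result uses the distribution of only one of them.

Section 2 presents the game and the identity. Section 3 develops inference, Section 4 treats nonlinear best responses, and Section 5 concludes. All proofs are in the Supplemental Note that follows the references.

## 2. Strategic Interactions and the Reflection Effect

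### 2.1. A Model with a Randomly Assigned Shifter

Let $N$ be a finite set of players on an undirected payoff graph $G_P$. Player $i$ has neighbors $N_P(i)$ and degree $d_i$. We call $\overline N_P(i)=N_P(i)\cup\{i\}$ her *star*. Let $A_{ij}=1/d_i$ for $j\in N_P(i)$ and $A_{ij}=0$ otherwise, and write $\overline y=Ay$. Payoffs are those of CSS:
$$
u_i=y_i(\tau_i+\beta_0\overline y_i+\eta_i)-\tfrac12y_i^2,\qquad \tau_i=\rho_0X_i+\delta_0\overline X_i+\varepsilon_i,\qquad |\beta_0|<1.
$$
The scalar $X_i$ is the shifter and $\eta_i$ is a private type. The square integrable term $\varepsilon_i$ collects the intercept, other covariates, group effects and unobserved heterogeneity. We write $\gamma_0=\beta_0\rho_0+\delta_0$.

Player $i$'s information $\mathcal I_i$ consists of $\eta_i$, the shifters of the players in a set $\overline N_I(i)$, and a signal $\mathcal S_i$. The signal reveals $\varepsilon_i$ and $\overline N_I(i)$, and may reveal more. The graph, the sets $\overline N_I(i)$, the vector $\varepsilon$ and the signals are drawn from a common prior. Let $\mathcal F$ be the $\sigma$-field generated by these objects and by the econometrician's choice of sample.

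**Assumption 2.1.** The variables $X_k,\eta_k$, $k\in N$, are mutually independent and independent of $\mathcal F$. They have mean zero, $\mathrm{Var}(X_k)=1$, and $\mathrm{Var}(\eta_k)<\infty$.

A standardized treatment indicator from a Bernoulli experiment is an example of a shifter. The $\varepsilon_i$'s may depend on each other and on the graph in any way, so the network may be endogenous.

**Assumption 2.2.** One of the following holds.

(a) For an integer $r\ge1$ and every $i$, the set $\overline N_I(i)$ contains all players within distance $r$ of $i$, and $\mathcal S_i$ reveals the subgraph of $G_P$ induced on the players within distance $r+1$.

(b) Every player observes $G_P$ and $X$. We then write $r=\infty$.

The information set of an $m$-th order sophisticated player in CSS satisfies (a) with $r=m+1$, if she sees both components of each type that she observes. Neither case restricts who observes $\varepsilon_j$.

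### 2.2. Equilibrium Weights

A Bayesian Nash equilibrium is a profile $Y$ such that
$$
Y_i=\tau_i+\eta_i+\beta_0\mathbf E[\overline Y_i\mid\mathcal I_i],\qquad i\in N. \tag{2.1}
$$
Define
$$
h_i=\frac1{d_i}\sum_{j\in N_P(i)}\frac1{d_j},\qquad \Delta_r=\frac{|\gamma_0|\,|\beta_0|^{2r+1}}{1-|\beta_0|},
$$
with $h_i=0$ for an isolated player and $\Delta_\infty=0$.

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.2 hold. Then there is a unique square integrable equilibrium. It has the form*
$$
Y_i=\sum_{j\in N}w_{ij}X_j+U_i+\eta_i,
$$
*where $W=(w_{ij})$ and $U$ are $\mathcal F$-measurable and $\sum_j|w_{ij}|\le|\rho_0|+|\gamma_0|/(1-|\beta_0|)$. Let $b_i=\sum_{j\in N_P(i)}w_{ij}/d_j$.*

*(i) Almost surely, for every $i$,*
$$
|w_{ii}-\beta_0b_i-\rho_0|\le\Delta_r.
$$
*If every player observes $G_P$, the bound can be replaced by $h_i\Delta_r$.*

*(ii) If $r=\infty$, then*
$$
W(I-\beta_0A)=\rho_0I+\delta_0A. \tag{2.2}
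$$
*Moreover, $b_i=\gamma_0q_i$, where $h_i/(1+|\beta_0|)\le q_i\le h_i/(1-|\beta_0|)$.*

The usual structural equation multiplies $W$ by $I-\beta_0A$ on the left. It combines different rows of $W$, and so involves the actions of different agents. Equation (2.2) multiplies on the right and stays within one row. Its diagonal is (1.1), from which the contextual effect drops out.

Part (i) shows that the identity survives local information. For $\beta_0=0.3$ and $r=2$, the error is below $0.0035|\gamma_0|$, whatever the players believe about the rest of the two graphs. The exponent $2r+1$ cannot be improved (see Appendix A).

### 2.3. Comparing Equilibrium and Belief Projection

Let $\rho_0=1$ and $\delta_0=0$. The simple-type weights of CSS and the equilibrium weights with $r=\infty$ satisfy, respectively,
$$
w^{[0]}_{ii}-1=\beta_0\sum_{j\in N_P(i)}\frac{w_{ij}^{[0]}}{d_i},\qquad
w_{ii}-1=\beta_0\sum_{j\in N_P(i)}\frac{w_{ij}}{d_j}.
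$$
The left-hand sides are the reflection effects. The two restrictions coincide for an agent whose neighbors all share her degree. In general the neighbors' degrees are needed, because equilibrium implies no other linear restriction on the weights in a star.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, $r=\infty$, $\beta_0\neq0$ and $\gamma_0\ne0$. Fix $d\ge1$ and $d_1,\dots,d_d\ge2$. Suppose that*
$$
c_0w_{00}+\sum_{j=1}^dc_jw_{0j}=c
$$
*on every finite tree in which player $0$ has neighbors $1,\dots,d$ with these degrees. Then $c_j=-c_0\beta_0/d_j$ for every $j$, and $c=c_0\rho_0$.*

## 3. Econometric Inference

### 3.1. Partial Observation of Interactions

The econometrician draws a set $N^*\subset N$ of nonrandom size $n$. Since $N^*$ is $\mathcal F$-measurable, the sampling may depend on the graph and on $\varepsilon$ in an unknown way, but not on $(X,\eta)$.

**Condition A.** For each $i\in N^*$, the econometrician observes $Y_i$, $X_i$ and $N_P(i)$, and observes $X_j$ and $d_j$ for each $j\in N_P(i)$.

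This is Condition B of CSS without the mutual-friend counts. The sample need not contain any two linked agents.

### 3.2. Moment Conditions

Define
$$
\widetilde X_i=\sum_{j\in N_P(i)}\frac{X_j}{d_j},\qquad Z_i(\beta)=X_i-\beta\widetilde X_i.
$$
By Assumption 2.1, $\mathbf E[Y_iX_i|\mathcal F]=w_{ii}$ and $\mathbf E[Y_i\widetilde X_i|\mathcal F]=b_i$. When $r=\infty$, Theorem 2.1 therefore gives
$$
\mathbf E[Y_iZ_i(\beta_0)\mid\mathcal F]=\rho_0. \tag{3.1}
$$
Summed over the whole population, $Y_iZ_i(\beta)$ is the familiar instrumental variable statistic $X'(I-\beta A)Y$. What makes (3.1) useful is that it holds for each agent separately, so the sampling rule does not matter.

To remove $\rho_0$, choose observed, $\mathcal F$-measurable scalars $\varphi_i$ with $\sum_{i\in N^*}\varphi_i=0$. One choice is $h_i$ minus its sample mean. When $r=\infty$, the resulting moment determines $\beta_0$ if
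$$
B=\frac1n\sum_{i\in N^*}\varphi_ib_i
$$
is nonzero.

Theorem 2.1(ii) gives a sufficient condition for this in terms of observed degrees. Split the sample into groups $H$ and $L$, with means $\overline h_H$ and $\overline h_L$ of $h_i$. Take $\varphi_i=n/|H|$ on $H$ and $\varphi_i=-n/|L|$ on $L$. Then, for every unobserved network,
$$
|B|\ge|\gamma_0|\left(\frac{\overline h_H}{1+|\beta_0|}-\frac{\overline h_L}{1-|\beta_0|}\right).
$$
For $|\beta_0|\le0.3$ and $\gamma_0\neq0$, it is enough that $\overline h_H\ge2\overline h_L>0$.

### 3.3. Estimation and Inference

From here on, sums over $i$ run over $N^*$. Let
$$
\hat B=\frac1n\sum_i\varphi_iY_i\widetilde X_i,\qquad
\hat\beta=\frac{\sum_i\varphi_iY_iX_i}{\sum_i\varphi_iY_i\widetilde X_i},\qquad
\hat\rho(\beta)=\frac1n\sum_iY_iZ_i(\beta).
$$
For $i,j\in N^*$, write $i\approx j$ if their stars intersect, which includes the case $i=j$. With $\hat g_i(\beta)=Y_iZ_i(\beta)-\hat\rho(\beta)$, define
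$$
\hat\Lambda(\beta)=\frac1n\sum_{i\approx j}\varphi_i\varphi_j\hat g_i(\beta)\hat g_j(\beta),\qquad
T(\beta)=\frac{\left(\sum_i\varphi_iY_iZ_i(\beta)\right)^2}{n\hat\Lambda(\beta)},
$$
and set $T(\beta)=0$ if $\hat\Lambda(\beta)\le0$. As in CSS, the confidence set collects the values of $\beta$ at which $T(\beta)$ does not exceed the chi-squared critical value.

Pairs with disjoint stars are left out of $\hat\Lambda$ without any approximation. The conditional covariance of their moment functions is the product of the $(i,j)$ and $(j,i)$ entries of $W(I-\beta_0A)$. When $r=\infty$, both entries are zero by (2.2).

### 3.4. Asymptotic Theory

We consider any sequence of games and samples with $n\to\infty$ and fixed $(\beta_0,\rho_0,\delta_0)$. Let $N^\circ$ be the union of the sampled stars.

**Assumption 3.1.** There are constants $c,C,\overline d>0$ such that:

(i) $d_k\le\overline d$ for all $k\in N^\circ$.

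(ii) $|X_k|\le C$, $\mathbf E[\eta_k^6]\le C$ and $\mathrm{Var}(\eta_k)\ge c$ for all $k\in N$.

(iii) $|\varphi_i|\le C$ and $n^{-1}\sum_i\varphi_i^2\ge c$.

(iv) $n^{-1}\sum_iU_i^4=O_P(1)$.

Part (i) concerns observed degrees only, so the unobserved network may contain hubs of any size. Part (iv) holds if the $\varepsilon_k$'s are uniformly bounded. It also holds if they have uniformly bounded fourth moments and $G_P$ and $N^*$ are nonrandom.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.2 and 3.1 hold, and that $|B|\ge c$ with probability approaching one. Then*
$$
|\hat\beta-\beta_0|\le\frac{\Delta_r}{|B|}\cdot\frac1n\sum_i|\varphi_i|+O_P(n^{-1/2}).
$$

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.2 and 3.1 hold with $r=\infty$. Then $T(\beta_0)\to_d\chi_1^2$. If in addition $|B|\ge c$ with probability approaching one, then*
$$
\frac{\sqrt n\,\hat B\,(\hat\beta-\beta_0)}{\hat\Lambda(\hat\beta)^{1/2}}\to_dN(0,1),\qquad \hat\rho(\hat\beta)-\rho_0=O_P(n^{-1/2}).
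$$

The first statement of Theorem 3.2 does not require identification. For finite $r$, we prove only the error bound of Theorem 3.1.

If the shifter is Gaussian, the compensated shift also gives an exact test of $(\beta_0,\rho_0)$, in the spirit of Anderson and Rubin (1949). Define
$$
s_i^2=1+\beta_0^2\sum_{j\in N_P(i)}d_j^{-2},\qquad v_i=Y_i-\rho_0Z_i(\beta_0)/s_i^2.
$$

**Theorem 3.3.** *Suppose that Assumptions 2.1–2.2 hold with $r=\infty$, that $X$ is Gaussian, and that the sampled stars are disjoint. Then, given $\mathcal F$ and $(v_i)_{i\in N^*}$, the variables $Z_i(\beta_0)/s_i$, $i\in N^*$, are independent standard normals. In particular, for every $n$,*
$$
\frac{\sum_i\varphi_iv_iZ_i(\beta_0)}{\left(\sum_i\varphi_i^2v_i^2s_i^2\right)^{1/2}}\sim N(0,1),
$$
*provided that the denominator is almost surely positive.*

This result needs no bound on degrees.

## 4. Nonlinear Best Responses

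### 4.1. The Model

We now drop linearity, and assume complete information and no contextual effect. The coefficient of the shifter is normalized to one. Label the sampled agent $0$ and her neighbors $1,\dots,d$, where $d\ge1$. Actions satisfy
$$
\psi_0(Y_0)=X_0+\beta_0\overline Y_0+\varepsilon_0,\qquad
Y_k=f_k(X_k+\beta_0\overline Y_k+\varepsilon_k),\quad k\ne0.
$$
The unknown function $\psi_0$ is the marginal cost common to sampled agents. The functions $f_k$ are unknown and may differ across players.

A *record* is $(Y_0,X_0,\mathbf X,s)$, where $\mathbf X=(X_1,\dots,X_d)$ and $s=(d_1,\dots,d_d)$. Let $a=(1/d_1,\dots,1/d_d)$, and let $h_s$ be the mean of its entries. The random element $\omega$ collects the finite graph, $\varepsilon$, the $f_k$'s, and the shifters outside the star.

**Assumption 4.1.** (i) The $f_k$'s are nondecreasing and $L$-Lipschitz, for a constant $L$ with $|\beta_0|L<1$.

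(ii) $\psi_0$ is continuous, $\psi_0(0)=0$, and $\psi_0(y')-\psi_0(y)\ge\mu(y'-y)$ for all $y'>y$ and some $\mu>|\beta_0|$.

(iii) Given $s$, the vector $(X_0,\mathbf X)$ is independent of $\omega$ and has a positive density on $\mathbf R^{d+1}$.

A *structure* specifies $\beta_0$, $\psi_0$ and the distribution of $\omega$. We call $(\beta_0,\psi_0)$ *identified* if it is the same in all structures that satisfy Assumption 4.1 and generate the same distribution of a record. This definition concerns the distribution of one record. It does not use the joint distribution of several records from the same network.

### 4.2. Identification

Let $F_s(y|x_0,x)$ be the distribution function of $Y_0$ when $(X_0,\mathbf X)=(x_0,x)$, given $s$. Only values of $s$ with positive probability are considered.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds. Then the equilibrium exists and is unique, and the following statements hold.*

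*(i) For all $y,x_0,x$ and $s$,*
$$
F_s(y\mid x_0,x)=F_s\big(0\mid x_0-\psi_0(y),\;x+\beta_0ya\big). \tag{4.1}
$$

*(ii) The pair $(\beta_0,\psi_0)$ is identified if and only if there is no constant $\kappa$ such that*
$$
F_s(y\mid x_0-\kappa u,\;x+ua)=F_s(y\mid x_0,x)\quad\text{for all }u,y,x_0,x,s. \tag{4.2}
$$
*If such a constant exists, then $\beta_0$ is not identified.*

Equation (4.1) is the nonlinear form of the compensated shift. Changing the outcome level translates the conditional probability, viewed as a function of the shifters. The translation reveals $\psi_0$ and $\beta_0$ unless that function has the invariance (4.2), which is a property of the observed distribution. The next result expresses the condition in terms of the game.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds.*

*(i) Suppose that the true $\psi_0$ and $f_k$'s are identity maps. Then $(\beta_0,\psi_0)$ is identified if and only if the reflection effect $[(I-\beta_0A)^{-1}]_{00}-1$ is not almost surely constant.*

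*(ii) Suppose that $\beta_0\ne0$ and that all difference quotients of the true $f_k$'s lie in $[\ell,L]$, with $\ell>0$. Then $(\beta_0,\psi_0)$ is identified if two degree lists $s$ and $s'$ satisfy*
$$
\frac{h_s}{h_{s'}}>\frac{1/\ell+|\beta_0|}{1/L-|\beta_0|}.
$$

In both parts, identification is among all structures that satisfy Assumption 4.1. Part (i) applies even if every sampled agent has the same observed degrees. In that case the identifying variation comes entirely from the unobserved network.

## 5. Conclusion

Belief projection expresses the reflection effect through an agent's own weights. With a public shifter and graph, equilibrium does so too, once each weight is divided by the neighbor's degree. If the shifter is randomly assigned, this restriction makes the equilibrium model estimable from the data that CSS consider, subject to a rank condition. It holds approximately under local information, and it has a nonparametric counterpart under complete information.

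We have not estimated the contextual effect, constructed estimators for the nonlinear model, or studied finite sample power. Shifters that are correlated across neighbors are also left open.

---

# Supplemental Note

Appendices A, B and C prove the results of Sections 2, 3 and 4, respectively. The letter $C$ denotes constants that do not depend on $n$, and $e_i$ is the $i$-th unit vector.

We use the following facts throughout. Let $D=\mathrm{diag}(d_i\vee1)$. The matrix $\widetilde A=D^{1/2}AD^{-1/2}$ is symmetric with operator norm at most one. A power series in $A$ has the same diagonal as the same series in $\widetilde A$. Finally, $\|\widetilde Ae_i\|^2=h_i$.

## Appendix A. Equilibrium Weights

**Proof of Theorem 2.1.**

*Uniqueness.* For any vector $y$,
$$
\sum_i(d_i\vee1)(Ay)_i^2\le\sum_i\sum_{l\in N_P(i)}y_l^2\le\sum_l(d_l\vee1)y_l^2.
$$
Player $i$ knows $d_i$. By the conditional Jensen inequality, the right-hand side of (2.1) is therefore a contraction in the norm $(\sum_i\mathbf E[(d_i\vee1)Y_i^2])^{1/2}$. So (2.1) has a unique square integrable solution. For the same reason, so does the system
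$$
U_i=\varepsilon_i+\beta_0\mathbf E[\overline U_i\mid\mathcal S_i].
$$

*Form of the equilibrium.* Let $p^{(1)}=A$, and for $m\ge2$ let
$$
p^{(m)}_{kj}=1\{j\in\overline N_I(k)\}\;\mathbf E\Big[\sum_lA_{kl}\,p^{(m-1)}_{lj}\,\Big|\,\mathcal S_k\Big].
$$
By induction, these matrices are nonnegative with row sums at most one. Define
$$
W=\rho_0I+\gamma_0\sum_{m\ge1}\beta_0^{m-1}p^{(m)}.
$$
This matrix satisfies the stated bound on row sums. Since $N_P(i)\subset\overline N_I(i)$, it also satisfies
$$
w_{ij}=\rho_01\{i=j\}+\delta_0A_{ij}+\beta_01\{j\in\overline N_I(i)\}\,\mathbf E[(AW)_{ij}\mid\mathcal S_i].
$$
Assumption 2.1 gives
$$
\mathbf E[(AW)_{ij}X_j\mid\mathcal I_i]=1\{j\in\overline N_I(i)\}\,\mathbf E[(AW)_{ij}\mid\mathcal S_i]\,X_j,
$$
as well as $\mathbf E[\overline\eta_i|\mathcal I_i]=0$ and $\mathbf E[\overline U_i|\mathcal I_i]=\mathbf E[\overline U_i|\mathcal S_i]$. Hence $WX+U+\eta$ solves (2.1).

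*Part (ii).* If $r=\infty$, then $p^{(m)}=A^m$. Thus $W=\rho_0I+\gamma_0A(I-\beta_0A)^{-1}$, which gives (2.2). Also $b_i=(WA)_{ii}=\gamma_0q_i$, where
$$
q_i=(\widetilde Ae_i)'(I-\beta_0\widetilde A)^{-1}(\widetilde Ae_i).
$$
The bounds on $q_i$ follow because the eigenvalues of $I-\beta_0\widetilde A$ lie in $[1-|\beta_0|,1+|\beta_0|]$.

*Part (i).* The case $r=\infty$ follows from (2.2), so let $r$ be finite. We claim that almost surely
$$
p^{(m)}_{kj}=(A^m)_{kj}\quad\text{whenever }m+\mathrm{dist}(k,j)\le2r+1. \tag{A.1}
$$

For $m\le r$, the entry $(A^m)_{kj}$ is $\mathcal S_k$-measurable, and it vanishes unless $j\in\overline N_I(k)$. Induction then gives $p^{(m)}=A^m$.

For $m>r$, let $E$ be the event $\{\mathrm{dist}(k,j)\le2r+1-m\}$. Since $2r+1-m\le r$, this event is $\mathcal S_k$-measurable and implies $j\in\overline N_I(k)$. On $E$, each neighbor $l$ of $k$ satisfies $m-1+\mathrm{dist}(l,j)\le2r+1$. The induction hypothesis thus gives $\sum_lA_{kl}p^{(m-1)}_{lj}=(A^m)_{kj}$ on $E$.

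On $E$, a walk of length $m$ from $k$ to $j$ stays within distance $\lfloor(m+\mathrm{dist}(k,j))/2\rfloor\le r$ of $k$. Player $k$ knows the links and degrees of all players within that distance. So $1_E(A^m)_{kj}$ is $\mathcal S_k$-measurable, which proves (A.1).

Since $A_{ii}=0$, the definition of $W$ gives
$$
w_{ii}-\beta_0b_i-\rho_0=\gamma_0\sum_{m\ge2}\beta_0^{m-1}\Big(p^{(m)}_{ii}-(p^{(m-1)}A)_{ii}\Big). \tag{A.2}
$$
For $m\le2r+1$, both terms in parentheses equal $(A^m)_{ii}$ by (A.1). For larger $m$, both lie in $[0,1]$. Summing over $m\ge2r+2$ gives the bound $\Delta_r$.

If everyone observes $G_P$, induction gives $p^{(m)}\le A^m$ entrywise. Both terms then lie between zero and $(A^m)_{ii}=(\widetilde Ae_i)'\widetilde A^{m-2}(\widetilde Ae_i)\le h_i$. This gives the bound $h_i\Delta_r$. ∎

To see that the exponent is sharp, let $i$ be an endpoint of a commonly known path with at least $r+2$ vertices. Let each player see exactly the shifters within distance $r$. The closed walk that goes out $r+1$ steps and returns is counted in $(p^{(2r+1)}A)_{ii}$ but not in $p_{ii}^{(2r+2)}$. All other closed walks of that length are counted in both. The coefficient of $\gamma_0\beta_0^{2r+1}$ in (A.2) is therefore nonzero.

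**Proof of Theorem 2.2.** After subtracting $c_0$ times (1.1), we may assume that $c_0=0$. We must then show that $c$ and all the $c_j$'s are zero.

Let $R=(I-\beta_0A)^{-1}$, so that $w_{0j}=(\gamma_0/\beta_0)R_{0j}$ for $j\ne0$. Let $A_-$ be $A$ without row and column $0$, and let $u_j=[(I-\beta_0A_-)^{-1}]_{jj}$. On a tree, the neighbors of $0$ lie in different components once $0$ is removed. Block inversion therefore gives
$$
R_{0j}=\frac{\beta_0u_j}{d}R_{00},\qquad \frac1{R_{00}}=1-\frac{\beta_0^2}{d}\sum_j\frac{u_j}{d_j}.
$$
The assumed restriction becomes
$$
\frac{\gamma_0}{d}\sum_jc_ju_j=c\Big(1-\frac{\beta_0^2}{d}\sum_j\frac{u_j}{d_j}\Big). \tag{A.3}
$$
We can attach to $j$ either $d_j-1$ leaves or $d_j-1$ paths of length two. These choices give, respectively,
$$
\frac1{u_j}=1-\frac{\beta_0^2(d_j-1)}{d_j},\qquad \frac1{u_j}=1-\frac{\beta_0^2(d_j-1)}{d_j(2-\beta_0^2)}.
$$
The two values differ, and the choice can be made separately for each $j$. An affine function that vanishes on a product of two-point sets is identically zero. The constant term of (A.3) gives $c=0$, and the remaining terms then give $c_j=0$. ∎

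## Appendix B. Estimation and Inference

Let $w_i'$ be the $i$-th row of $W$, and let $\mathcal G$ be generated by $\mathcal F$ and the shifters outside $N^\circ$. Under Assumption 3.1(i), each player belongs to at most $\overline d+1$ sampled stars, and each sampled star meets at most $(\overline d+1)^2$ sampled stars.

**Lemma B.1.** *Suppose that Assumptions 2.1–2.2 and 3.1 hold. For $i\in N^*$, let $z_i$ be an $\mathcal F$-measurable vector supported on $\overline N_P(i)$, with entries bounded by $C$.*

*(i) Given either $\mathcal F$ or $\mathcal G$, the variable $Y_iz_i'X$ has mean $w_i'z_i$. If $i\not\approx j$, its conditional covariance with $Y_jz_j'X$ is $(w_i'z_j)(w_j'z_i)$.*

*(ii) $n^{-1}\sum_i(Y_iz_i'X-w_i'z_i)=O_P(n^{-1/2})$.*

**Proof.** (i) The mean follows from Assumption 2.1. For the covariance, split each of $Y_i$ and $Y_j$ into three parts: the part linear in the shifters of $i$'s star, the part linear in those of $j$'s star, and the rest. The three blocks of variables are conditionally independent, and $z_i'X$ and $z_j'X$ have mean zero. A term of $Y_iY_j$ thus contributes to the mean of $Y_iY_j(z_i'X)(z_j'X)$ only if it involves both stars. The two such terms contribute
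$$
(w_i'z_i)(w_j'z_j)+(w_i'z_j)(w_j'z_i).
$$
The first product is the product of the means.

(ii) We bound the variance of the sum given $\mathcal F$. Each summand has conditional variance at most $C(1+U_i^2)$. Hence the pairs with $i\approx j$ contribute at most $C\sum_i(1+U_i^2)$. For the other pairs, $|w_j'z_i|\le C$ and
$$
\sum_{j\in N^*}|w_i'z_j|\le\sum_k|w_{ik}|\sum_{j\in N^*}|z_{jk}|\le C.
$$
These pairs contribute at most $Cn$. The result follows from Chebyshev's inequality and Assumption 3.1(iv). ∎

From now on, let $z_i=(I-\beta_0A)e_i$ and $Z_i=Z_i(\beta_0)=z_i'X$. Then $w_i'z_j=[W(I-\beta_0A)]_{ij}$.

**Proof of Theorem 3.1.** By construction,
$$
\hat B(\hat\beta-\beta_0)=\frac1n\sum_i\varphi_iY_iZ_i. \tag{B.1}
$$
Apply Lemma B.1(ii) to the vectors $\varphi_iAe_i$ and $\varphi_iz_i$. This gives $\hat B=B+O_P(n^{-1/2})$. Since $\sum_i\varphi_i=0$, it also shows that the right-hand side of (B.1) equals
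$$
\frac1n\sum_i\varphi_i(w_{ii}-\beta_0b_i-\rho_0)+O_P(n^{-1/2}).
$$
Theorem 2.1(i) completes the proof. ∎

The next proof uses two published results.

The first is Theorem 1 of Kelejian and Prucha (2001). For each $p$, let $\xi_1,\dots,\xi_p$ be independent with mean zero, and let $Q=\xi'\Pi\xi+\pi'\xi$ with $\Pi$ symmetric. Suppose that, for some $\epsilon>0$, the moments $\mathbf E|\xi_k|^{4+\epsilon}$, the absolute row sums of $\Pi$, and $p^{-1}\sum_k|\pi_k|^{2+\epsilon}$ are uniformly bounded. Suppose also that $\mathrm{Var}(Q)/p$ is bounded away from zero. Then $(Q-\mathbf EQ)/\mathrm{Var}(Q)^{1/2}\to_dN(0,1)$.

The second is the Efron–Stein inequality (Steele (1986)). If $\xi$ has independent coordinates and $\xi^{(k)}$ is obtained by redrawing the $k$-th one, then
$$
\mathrm{Var}f(\xi)\le\tfrac12\sum_k\mathbf E\big[(f(\xi)-f(\xi^{(k)}))^2\big].
$$

**Proof of Theorem 3.2.** Let $g_i=Y_iZ_i-\rho_0$ and
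$$
\Lambda=\mathrm{Var}\Big(n^{-1/2}\sum_i\varphi_ig_i\,\Big|\,\mathcal G\Big).
$$
By Lemma B.1(i) and (2.2), the $g_i$'s have conditional mean zero, and $g_i$ and $g_j$ are conditionally uncorrelated if $i\not\approx j$.

*Step 1: Column sums.* By symmetry of the graph, $d_l(A^m)_{lk}=d_k(A^m)_{kl}$. Hence $\sum_{l\in N}(A^m)_{lk}\le d_k$ for $m\ge1$, and
$$
\sum_{l\in N}|w_{lk}|\le C\qquad\text{for all }k\in N^\circ. \tag{B.2}
$$

*Step 2: Normality.* Given $\mathcal G$, we can write
$$
Y_i=\alpha_i+\sum_{k\in N^\circ}w_{ik}X_k+\eta_i,
$$
where $\alpha_i$ is fixed and $|\alpha_i|\le|U_i|+C$. Thus $\sum_i\varphi_ig_i$ is a centered linear-quadratic form in $\xi=((X_k)_{k\in N^\circ},(\eta_i)_{i\in N^*})$. The dimension of $\xi$ lies between $2n$ and $(\overline d+2)n$.

The coefficient of $X_kX_l$ is $\sum_i\varphi_iw_{ik}z_{il}$, and that of $\eta_iX_l$ is $\varphi_iz_{il}$. By (B.2), the row sum bound of Theorem 2.1 and Assumption 3.1(i), this matrix has bounded absolute row and column sums. So does its symmetrization. The linear coefficient of $X_l$ is $\sum_i\varphi_i\alpha_iz_{il}$. The fourth powers of these coefficients sum to at most $C\sum_i(1+U_i^4)$.

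The component $\sum_i\varphi_i\eta_iZ_i$ is uncorrelated with the rest of the form. Since $\|z_i\|\ge1$,
$$
\Lambda\ge\frac1n\sum_i\varphi_i^2\,\mathrm{Var}(\eta_i)\|z_i\|^2\ge c^2.
$$
Fix $K>0$. The Kelejian–Prucha theorem applies along every sequence of conditioning values with $n^{-1}\sum_iU_i^4\le K$, and hence uniformly over such values. Letting $K\to\infty$ and using Assumption 3.1(iv), we obtain
$$
(n\Lambda)^{-1/2}\sum_i\varphi_ig_i\to_dN(0,1). \tag{B.3}
$$

*Step 3: Variance estimation.* Let $\widetilde\Lambda=n^{-1}\sum_{i\approx j}\varphi_i\varphi_jg_ig_j$. Then $\mathbf E[\widetilde\Lambda|\mathcal G]=\Lambda$. Define
$$
V_i=1+|U_i|+|\eta_i|,\qquad P_i=V_i\sum_{j\approx i}V_j,\qquad t_{ik}=|w_{ik}|+1\{k\in\overline N_P(i)\}.
$$
We have $|g_i|\le CV_i$ for all values of $X$.

Redrawing $X_k$, for $k\in N^\circ$, changes $g_i$ by at most $CV_it_{ik}$. It therefore changes $\widetilde\Lambda$ by at most $Cn^{-1}\sum_it_{ik}P_i$. The matrix $(t_{ik})_{i\in N^*,k\in N^\circ}$ has bounded row and column sums, and so has bounded operator norm. The squared changes thus sum to at most
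$$
Cn^{-2}\sum_iP_i^2\le Cn^{-2}\sum_iV_i^4.
$$
Redrawing $\eta_k$ changes only $g_k$. The expected squared change in $\widetilde\Lambda$ is at most $Cn^{-2}\sum_{j\approx k}\mathbf E[V_j^4|\mathcal G]$. By the Efron–Stein inequality,
$$
\mathrm{Var}(\widetilde\Lambda\mid\mathcal G)\le Cn^{-2}\sum_i(1+U_i^4)=O_P(n^{-1}).
$$
Lemma B.1(ii) gives $\hat\rho(\beta_0)-\rho_0=O_P(n^{-1/2})$. Since $n^{-1}\sum_i|g_i|=O_P(1)$, it follows that $\hat\Lambda(\beta_0)-\widetilde\Lambda=o_P(1)$. Hence $\hat\Lambda(\beta_0)/\Lambda\to_p1$.

*Step 4: Conclusion.* Since $\sum_i\varphi_iY_iZ_i=\sum_i\varphi_ig_i$, Step 3 and (B.3) give $T(\beta_0)\to_d\chi_1^2$.

Under the rank condition, Theorem 3.1 gives $\hat\beta-\beta_0=O_P(n^{-1/2})$. Both $\hat\Lambda(\cdot)$ and $\hat\rho(\cdot)$ are polynomials of degree at most two with $O_P(1)$ coefficients. Replacing $\beta_0$ by $\hat\beta$ therefore changes them by $O_P(n^{-1/2})$. The remaining statements follow from (B.1) and (B.3). ∎

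**Proof of Theorem 3.3.** Given $\mathcal F$ and $\eta$, the variables $(v_i,Z_i)_{i\in N^*}$ are jointly Gaussian. Because the stars are disjoint, $z_i'z_j=s_i^21\{i=j\}$, and no two sampled agents are linked. By (2.2),
$$
\mathrm{Cov}(v_i,Z_j\mid\mathcal F,\eta)=(\rho_0I+\delta_0A)_{ij}-\rho_01\{i=j\}=0
$$
for all $i,j\in N^*$. So the $Z_j$'s are conditionally independent $N(0,s_j^2)$ variables, and are conditionally independent of the $v_i$'s. Both statements follow. ∎

## Appendix C. Nonlinear Best Responses

**Proof of Theorem 4.1.**

*Part (i).* Hold the action of player $0$ fixed at $y$. The other players' equations become
$$
Y_k=f_k\Big(z_k+\beta_0\sum_{l\ne0}A_{kl}Y_l+\varepsilon_k\Big), \tag{C.1}
$$
where $z_k=X_k+\beta_0y/d_k$ for a neighbor of $0$, and $z_k=X_k$ otherwise. The right-hand side is a contraction in the maximum norm. So (C.1) has a unique solution, and it is continuous in $z=(z_1,\dots,z_d)$.

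Let $M(z,\omega)$ be the value of $\varepsilon_0+\beta_0\overline Y_0$ at this solution. The action $y$ enters $M$ only through $z=\mathbf X+\beta_0ya$.

If $y$ changes by $\Delta y$, the largest change $\theta$ among the other actions satisfies $\theta\le|\beta_0|L\max\{|\Delta y|,\theta\}$. Hence $\theta\le|\Delta y|$, and $M(\mathbf X+\beta_0ya,\omega)$ is $|\beta_0|$-Lipschitz in $y$. Since $\mu>|\beta_0|$, the map
$$
y\mapsto\psi_0(y)-M(\mathbf X+\beta_0ya,\omega)
$$
is a strictly increasing continuous bijection of $\mathbf R$. The equilibrium action $Y_0$ is the unique point at which this map equals $X_0$. In particular, the equilibrium exists and is unique, and
$$
Y_0\le y\iff M(\mathbf X+\beta_0ya,\omega)\le\psi_0(y)-X_0.
$$
Define $H_s(t,z)=P\{M(z,\omega)\le t\mid s\}$. By Assumption 4.1(iii),
$$
F_s(y\mid x_0,x)=H_s(\psi_0(y)-x_0,\;x+\beta_0ya). \tag{C.2}
$$
Since $\psi_0(0)=0$, this gives (4.1).

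*Part (ii).* For each $\omega$, the action $Y_0$ is continuous in $(X_0,\mathbf X)$. Thus $F_s$ is weakly continuous in $(x_0,x)$. By the support condition, the distribution of a record determines $F_s$ everywhere. By (C.2), condition (4.2) is equivalent to
$$
H_s(t+\kappa u,\;z+ua)=H_s(t,z)\quad\text{for all }t,z,u,s. \tag{C.3}
$$

Suppose that another structure, with parameters $(\beta,\psi)$, generates the same $F_s$. Setting $y=0$ in (C.2) shows that it has the same $H_s$. Comparing the two versions of (C.2), we obtain
$$
H_s\big(t+\psi(y)-\psi_0(y),\;z+(\beta-\beta_0)ya\big)=H_s(t,z)\quad\text{for all }t,z,y,s.
$$
No distribution function is invariant under a nonzero translation. So $\beta=\beta_0$ implies $\psi=\psi_0$.

If $\beta\ne\beta_0$, let $\zeta(u)=(\psi-\psi_0)(u/(\beta-\beta_0))$. Then $H_s(t+\zeta(u),z+ua)=H_s(t,z)$. Applying this with $u$ and then with $u'$, and comparing with $u+u'$, gives
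$$
H_s\big(t+\zeta(u)+\zeta(u'),\,z+(u+u')a\big)=H_s\big(t+\zeta(u+u'),\,z+(u+u')a\big)
$$
for all $t$. Hence $\zeta$ is additive. Being continuous, it has the form $\zeta(u)=\kappa u$, and (C.3) holds. We conclude that $(\beta_0,\psi_0)$ is identified whenever no such $\kappa$ exists.

Conversely, suppose that (C.3) holds. For a small $u\neq0$, define
$$
\beta=\beta_0+u,\qquad \psi(y)=\psi_0(y)+\kappa uy,\qquad \widetilde f_k=(\beta_0/\beta)f_k,
$$
and leave the rest of $\omega$ unchanged. For $u$ small enough, $\beta\ne0$, $\beta_0/\beta\ge0$ and $\mu-|\kappa u|>|\beta|$. The Lipschitz constant of $\widetilde f_k$ times $|\beta|$ is at most $|\beta_0|L<1$. So the new structure satisfies Assumption 4.1.

For a given $z$, the solution of (C.1) in the new structure is $\beta_0/\beta$ times the original solution. Hence $M$ and $H_s$ are unchanged. By (C.2) and (C.3), the new conditional distribution function is
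$$
H_s\big(\psi_0(y)-x_0+\kappa uy,\;x+\beta_0ya+uya\big)=F_s(y\mid x_0,x).
$$
Thus $\beta_0$ is not identified. ∎

**Proof of Theorem 4.2.** Condition (C.3) says that, given $s$,
$$
M(z+ua,\omega)\ \text{ has the same distribution as }\ M(z,\omega)+\kappa u. \tag{C.4}
$$
Let the difference quotients of the $f_k$'s lie in $[\ell,L]$, with $\ell>0$. In part (i) we may take $\ell=L=1$.

Subtract the systems (C.1) at $z+ua$ and at $z$. The change $\Delta Y$ in the other players' actions solves
$$
\Delta Y=\Sigma\,(uA_{\cdot0}+\beta_0A_-\Delta Y).
$$
Here $A_{\cdot0}$ is column $0$ of $A$ without its own entry, $A_-$ is $A$ without row and column $0$, and $\Sigma$ is a diagonal matrix with entries in $[\ell,L]$. Let $\nu$ and $\widetilde A_-$ be the corresponding parts of $\widetilde A$, so that $\|\nu\|^2=h_s$. Conjugating by $D^{1/2}$ gives
$$
M(z+ua,\omega)-M(z,\omega)=\beta_0u\,\chi,\qquad \chi=\nu'(\Sigma^{-1}-\beta_0\widetilde A_-)^{-1}\nu. \tag{C.5}
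$$

*Part (i).* Here $\Sigma=I$, so $\chi$ depends only on the graph. Block inversion gives $[(I-\beta_0A)^{-1}]_{00}=1/(1-\beta_0^2\chi)$. The reflection effect is therefore almost surely constant if and only if $\beta_0\chi$ is.

If $\beta_0\chi$ is constant, (C.4) holds with $\kappa$ equal to that constant. Conversely, suppose that (C.4) holds. Dividing by $u$, we see that $M(z,\omega)/u+\beta_0\chi$ and $M(z,\omega)/u+\kappa$ have the same distribution. Letting $u\to\infty$ gives $\beta_0\chi=\kappa$ almost surely. The result follows from Theorem 4.1(ii).

*Part (ii).* The eigenvalues of $\Sigma^{-1}-\beta_0\widetilde A_-$ lie in $[1/L-|\beta_0|,\,1/\ell+|\beta_0|]$. Hence $\chi$ lies in the interval
$$
J_s=\left[\frac{h_s}{1/\ell+|\beta_0|},\ \frac{h_s}{1/L-|\beta_0|}\right].
$$
Choose $u$ with $\beta_0u=1$. By (C.5), every quantile of $M(z+ua,\omega)$ exceeds the corresponding quantile of $M(z,\omega)$ by an amount in $J_s$. Condition (C.4) would thus force $\kappa/\beta_0\in J_s$ for every $s$. Under the stated inequality, $J_s$ and $J_{s'}$ are disjoint. No such $\kappa$ exists, and Theorem 4.1(ii) gives identification. ∎
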